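\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nz}{\lfloor nz\rfloor}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title{A short proof of the limit theorem for sequential empirical copula processes under long-range dependence}
\author{Claude}
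\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the sequential empirical copula process of a long-range dependent, Gaussian subordinated sequence converges weakly to a linear combination of Hermite processes. The central step, the uniform reduction principle, is usually proved by chaining in space and then in time. We obtain it from one finite Fourier expansion, which treats all variables at once and needs only a covariance bound. The empirical quantiles are then handled by a deterministic argument along convergent sequences of points. The proof covers every Hermite rank and unequal memory parameters, and requires no differentiability of the Hermite coefficients.
\end{abstract}

\section{Introduction}

Copulas allow the dependence between the components of a multivariate time series to be modelled separately from the marginal laws. Inference on a copula is usually based on ranks, and questions about its stability over time lead to ranks computed from initial segments of the sample.

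Let $(\bX_t)_{t\in\mathbb Z}$ be a stationary sequence in $\R^p$ whose distribution function $F$ has continuous margins $F_1,\dots,F_p$. By Sklar's theorem, $F(\mathbf x)=C(F_1(x_1),\dots,F_p(x_p))$ for a unique copula $C$. Write $F_k^{-1}(\bu)$ for the vector of marginal empirical quantiles of $\bX_1,\dots,\bX_k$ at levels $u_1,\dots,u_p$, the quantile at level $0$ being $-\infty$. For a normalizing sequence $q_n$, the sequential empirical copula process is
\begin{equation}\label{eq:def}
\mathbb C_n(z,\bu)=\frac1{q_n}\sum_{t=1}^{\nz}\Big(\I\{\bX_t\le F_{\nz}^{-1}(\bu)\}-C(\bu)\Big),\qquad z\in[0,1],\ \bu\in[0,1]^p .
\end{equation}

For independent observations, empirical copula processes were studied by \citet{Ru76}, \citet{FRW04} and \citet{Se12}, whose smoothness condition we use. Under weak dependence the rate is still $\sqrt n$ and the limit is still Gaussian. \citet{BV13} prove this through Hadamard differentiability of the copula map and note that their method also applies at long-memory rates. Their sequential process uses the quantiles of the whole sample. Ranks recomputed within subsamples, as in \eqref{eq:def}, are treated at rate $\sqrt n$ by \citet{BK16}.

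Under long-range dependence, the empirical process is uniformly close to the leading terms of its Hermite expansion. This reduction principle is due to \citet{DT89} and was extended to vectors by \citet{Ma05} and \citet{Bu14,Bu18}. The leading terms converge by the non-central limit theorem of \citet{DM79} and \citet{Ta79}. The resulting limit theorem for \eqref{eq:def} is the main result, Theorem~4.5, of \citet{Si18}. Its proof cites the reduction principle, approximates the quantile processes with the help of a law of the iterated logarithm, and then follows Segers.

The shortest route we know of in the literature would combine \citet{Bu14} with \citet{BV13}, adding an argument for small $z$. Most of the work on this route lies in the reduction principle. One constructs nested partitions adapted to the Hermite coefficients, splits orthants into boxes, sums tail bounds over all partitions, and finally chains a second time, in $z$.

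We replace all of this by one identity. After rounding, the points $(t,nF_1(X_{t,1}),\dots,nF_p(X_{t,p}))$ lie in $\{1,\dots,n\}^{p+1}$. The discrete Fourier coefficients of all orthants of this cube have a common majorant of total mass at most $(2+\log n)^{p+1}$. The supremum over $(z,\bu)$ therefore costs a power of $\log n$, while removing the leading Hermite terms gains a power of $n$. This device is the completion method of P\'olya and Vinogradov, which also underlies discrete forms of the Erd\H os--Tur\'an--Koksma inequality; see \citet[Chapter~12]{IK04} and \citet[Chapter~3]{Ni92}. We are not aware of an earlier use of it for the reduction principle. For the passage to ranks we keep the quantile inequality and the boundary observation used by \citet{Se12} and \citet{BV13}. We apply them along convergent sequences of points, so that no separate theorem on quantile processes is needed.

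Section~2 sets up the model and its Hermite expansion. Section~3 proves the reduction principle, Section~4 deduces the limit theorem (Theorem~\ref{thm:main}), and Section~5 concludes. The non-central limit theorem, which the earlier proofs take as given, is proved in the appendix in the form we use.

\section{Empirical copula processes under Gaussian subordination}

\subsection{Multivariate long-range dependent sequences}

\begin{condition}\label{c:model}
The sequences $(\eta_{t,j})_{t\in\mathbb Z}$, $j=1,\dots,p$, are independent, stationary and standard Gaussian, with covariances
\[
\gamma_j(k)\sim L_j(k)\,k^{-\theta_j}\quad(k\to\infty),\qquad \theta_j=1-2d_j,\quad d_j\in(0,1/2),
\]
where $L_j$ is slowly varying and eventually positive. The observations are $\bX_t=G(\eta_t)$, where $\eta_t=(\eta_{t,1},\dots,\eta_{t,p})$, the map $G:\R^p\to\R^p$ is Borel, and the margins $F_j$ are continuous.
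\end{condition}

This includes the construction of \citet{Be16}, used in \citet{Si18}, in which $G$ is built from the conditional quantiles of a prescribed copula.

Put $g_j=F_j\circ G_j$ and $\bU_t=g(\eta_t)$, so that $\bU_t$ has distribution function $C$. After changing $g$ on a null set, we may assume that it takes values in $(0,1)^p$. Below, $K$ is a constant that depends only on the model and on exponents fixed in advance, and may change from line to line. The symbol $\rightsquigarrow$ denotes weak convergence for the supremum norm, as in \citet[Chapter~18]{vdV98}.

\subsection{Hermite expansions of the empirical processes}

Let $D_k(\bu)=k^{-1}\sum_{t\le k}\I\{\bU_t\le\bu\}$. For a function of $\bu$, an extra subscript $j$ denotes its $j$th margin, obtained by setting the other coordinates of $\bu$ equal to $1$. Thus $D_{k,j}(x)=D_k(1,\dots,x,\dots,1)$. Let $D_k^{-1}(\bu)$ be the vector with coordinates $\inf\{x\in[0,1]:D_{k,j}(x)\ge u_j\}$. With $k=\nz$, consider
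\begin{align}
\mathbb B_n(z,\bu)&=\frac{k}{q_n}\{D_k(\bu)-C(\bu)\},\label{eq:B}\\
\mathbb C_n(z,\bu)&=\frac{k}{q_n}\{D_k(D_k^{-1}(\bu))-C(\bu)\},\label{eq:C}
\end{align}
both being $0$ if $k=0$. Almost surely $X_{t,j}=F_j^{-1}(U_{t,j})$ for all $t$ and $j$. The two samples are then ordered alike in each coordinate, so \eqref{eq:C} agrees with \eqref{eq:def}.

Let $H_0=1$, $H_1(x)=x$, $H_2(x)=x^2-1,\dots$ be the Hermite polynomials. For $\alpha\in\mathbb N_0^p$, write
\[
H_\alpha(\mathbf x)=\prod_jH_{\alpha_j}(x_j),\qquad \alpha!=\prod_j\alpha_j!,\qquad |\alpha|=\sum_j\alpha_j,\qquad \theta(\alpha)=\sum_j\alpha_j\theta_j .
\]
The $H_\alpha$ form an orthogonal basis of the complex space $L^2$ of the standard Gaussian measure on $\R^p$, and
\begin{equation}\label{eq:orth}
\E[H_\alpha(\eta_s)H_{\alpha'}(\eta_t)]=\I\{\alpha=\alpha'\}\,\alpha!\prod_j\gamma_j(t-s)^{\alpha_j}.
\end{equation}
In this basis,
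\[
\I\{g\le\bu\}=C(\bu)+\sum_{\alpha\ne0}\frac{J_\alpha(\bu)}{\alpha!}H_\alpha,\qquad J_\alpha(\bu)=\E[\I\{\bU_0\le\bu\}H_\alpha(\eta_0)].
\]
The events $\{\bU_0\le\bu\}$ and $\{\bU_0\le\bv\}$ differ with probability at most $|\bu-\bv|_1=\sum_j|u_j-v_j|$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:cont}
|C(\bu)-C(\bv)|\le|\bu-\bv|_1,\qquad |J_\alpha(\bu)-J_\alpha(\bv)|^2\le\alpha!\,|\bu-\bv|_1 .
\end{equation}
The leading exponent and the finite set of leading indices are
\[
\kappa=\min\{\theta(\alpha):\alpha\ne0,\ J_\alpha\not\equiv0\},\qquad A=\{\alpha:\theta(\alpha)=\kappa,\ J_\alpha\not\equiv0\}.
\]
If all $d_j$ equal $d$, then $\kappa=r(1-2d)$, where $r$ is the Hermite rank of the class of functions $\I\{g\le\bu\}-C(\bu)$.

For large $n$, put $a_{n,\alpha}=n\prod_j\gamma_j(n)^{\alpha_j/2}$. When $0<\theta(\alpha)<1$, this is asymptotically a constant multiple of the standard deviation of $\sum_{t\le n}H_\alpha(\eta_t)$.

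\begin{condition}\label{c:norm}
We have $\kappa<1$ and $q_n>0$. The limits $\rho_\alpha=\lim_n a_{n,\alpha}/q_n$, $\alpha\in A$, exist, are finite and are not all zero.
\end{condition}

In particular,
\begin{equation}\label{eq:qn}
q_n=n^{1-\kappa/2+o(1)} .
\end{equation}

Let $W_1,\dots,W_p$ be independent Hermitian Gaussian random measures on $\R$, where $W_j$ has control measure $\{2\Gamma(\theta_j)\cos(\pi\theta_j/2)\}^{-1}|\lambda|^{-2d_j}\dd\lambda$. For $0<\theta(\alpha)<1$, let $m=|\alpha|$ and let $j_1\le\dots\le j_m$ list each $j$ exactly $\alpha_j$ times. The Hermite process of index $\alpha$ is the multiple Wiener--It\^o integral
\begin{equation}\label{eq:H}
\mathbb H_\alpha(z)=\int_{\R^m}'\frac{e^{iz(\lambda_1+\dots+\lambda_m)}-1}{i(\lambda_1+\dots+\lambda_m)}\,W_{j_1}(\dd\lambda_1)\cdots W_{j_m}(\dd\lambda_m).
\end{equation}

\begin{proposition}[Non-central limit theorem]\label{p:nclt}
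Under Condition~\ref{c:model}, jointly for the finitely many $\alpha$ with $0<\theta(\alpha)<1$,
\[
\frac1{a_{n,\alpha}}\sum_{t=1}^{\nz}H_\alpha(\eta_t)\rightsquigarrow\mathbb H_\alpha(z)\quad\text{in }\ell^\infty([0,1]),
\]
where the limits are taken in their continuous versions.
\end{proposition}

This is the vector form of the theorem of \citet{DM79} and \citet{Ta79}; see \citet{Ar94} and \citet{Ma19}. The last two references assume a common $d_j$ and $L_j$, which is why we include a proof in the appendix.

\section{Uniform reduction of the sequential empirical process}

Throughout this section, Condition~\ref{c:model} holds and $\kappa<1$. Let $\kappa'$ be the smallest value of $\theta(\alpha)$ that exceeds $\kappa$, and fix $\beta$ with
\[
\kappa<\beta<\min(1,\kappa').
\]
Let $\Pi$ be the orthogonal projection of $L^2$ onto the closed span of $\{H_\alpha:\theta(\alpha)>\kappa\}$. Since $\Pi f$ is $f$ minus a polynomial, it is defined pointwise whenever $f$ is. By the definition of $\kappa$ and $A$, the remainder after the leading terms is
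\begin{equation}\label{eq:R}
R_k(\bu):=\sum_{t=1}^k\Big(\I\{\bU_t\le\bu\}-C(\bu)-\sum_{\alpha\in A}\frac{J_\alpha(\bu)}{\alpha!}H_\alpha(\eta_t)\Big)=\sum_{t=1}^k\big(\Pi\,\I\{g\le\bu\}\big)(\eta_t).
\end{equation}

We start from the usual covariance bound \citep[cf.][Lemma~3.1]{DT89}, noting that it allows bounded weights.

\begin{lemma}\label{l:cov}
If $f:\R^p\to\mathbb C$ is Borel with $|f|\le1$, and $\omega_1,\dots,\omega_n$ are complex numbers with $|\omega_t|\le1$, then
\[
\E\Big|\sum_{t=1}^n\omega_t\,(\Pi f)(\eta_t)\Big|^2\le Kn^{2-\beta}.
\]
\end{lemma}

\begin{proof}
Since $\beta/\kappa'<1$, we have $|\gamma_j(k)|\le|k|^{-\theta_j\beta/\kappa'}$ for all $j$ and all large $|k|$. Also $|\gamma_j|\le1$. Hence $\prod_j|\gamma_j(k)|^{\alpha_j}\le K(1+|k|)^{-\beta}$ for all $k$, uniformly over $\theta(\alpha)\ge\kappa'$. By \eqref{eq:orth} and Parseval's identity,
\[
\big|\E\big[(\Pi f)(\eta_s)\overline{(\Pi f)(\eta_t)}\big]\big|\le K(1+|t-s|)^{-\beta}.
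\]
Sum over $s,t\le n$ and use $\beta<1$.
\end{proof}

\begin{proposition}[Uniform reduction principle]\label{p:red}
For all $n\ge1$,
\[
\E\max_{k\le n}\sup_{\bu\in[0,1]^p}|R_k(\bu)|\le K(2+\log n)^{p+1}\,n^{1-\beta/2}.
\]
\end{proposition}

\begin{proof}
Let $\zeta=e^{2\pi i/n}$, and let all frequencies $h$ range over the integers in $(-n/2,n/2]$. For $x\in\{1,\dots,n\}$ and $m\in\{0,\dots,n\}$, Fourier inversion modulo $n$ gives
\begin{equation}\label{eq:fourier}
\I\{x\le m\}=\sum_h\varphi_m(h)\zeta^{hx},\qquad \varphi_m(h)=\frac1n\sum_{y=1}^m\zeta^{-hy}.
\end{equation}
Here $|\varphi_m(0)|\le1$. For $h\neq0$, summing the geometric series gives $|\varphi_m(h)|\le1/(n|\sin(\pi h/n)|)\le1/(2|h|)$. So, for every $m$,
\[
|\varphi_m(h)|\le w(h):=\frac1{\max(1,2|h|)},\qquad\text{and}\qquad\sum_hw(h)\le2+\log n .
\]

First let $\bu=(m_1,\dots,m_p)/n$ be a grid point, with $m_j\in\{0,\dots,n\}$. Then $\I\{g\le\bu\}=\prod_j\I\{\lceil ng_j\rceil\le m_j\}$. In \eqref{eq:R}, apply \eqref{eq:fourier} to these $p$ indicators and to $\I\{t\le k\}$. With $\bh=(h_0,\dots,h_p)$ and $f_{\bh}=\prod_{j=1}^p\zeta^{h_j\lceil ng_j\rceil}$, linearity of $\Pi$ yields
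\begin{equation}\label{eq:key}
R_k(\bu)=\sum_{\bh}\varphi_k(h_0)\varphi_{m_1}(h_1)\cdots\varphi_{m_p}(h_p)\,S_{\bh},\qquad S_{\bh}=\sum_{t=1}^n\zeta^{h_0t}(\Pi f_{\bh})(\eta_t).
\end{equation}
The sums $S_{\bh}$ depend on neither $k$ nor $\bu$, and $\E|S_{\bh}|\le Kn^{1-\beta/2}$ by Lemma~\ref{l:cov}. The maximum $M$ of $|R_k(\bu)|$ over $k\le n$ and all grid points therefore satisfies
\[
\E M\le\sum_{\bh}w(h_0)\cdots w(h_p)\,\E|S_{\bh}|\le K(2+\log n)^{p+1}n^{1-\beta/2}.
\]

For general $\bu$, round its coordinates down and up to obtain grid points $\bu^-\le\bu\le\bu^+$. The indicators in \eqref{eq:R} are monotone in $\bu$, and the other terms are controlled by \eqref{eq:cont}. Hence
\[
R_k(\bu^-)-T\le R_k(\bu)\le R_k(\bu^+)+T,\qquad T=p+\sqrt{\frac pn}\sum_{\alpha\in A}\sum_{t=1}^n\frac{|H_\alpha(\eta_t)|}{\sqrt{\alpha!}} .
\]
Thus $|R_k(\bu)|\le M+T$ for all $k\le n$ and all $\bu$. Finally, $\E T\le p+|A|\sqrt{pn}\le Kn^{1-\beta/2}$.
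\end{proof}

\section{Weak convergence of the sequential processes}

\subsection{The process with known margins}

\begin{corollary}\label{cor:B}
Under Conditions~\ref{c:model} and~\ref{c:norm}, $\mathbb B_n\rightsquigarrow\mathbb B$ in $\ell^\infty([0,1]^{p+1})$, where
\[
\mathbb B(z,\bu)=\sum_{\alpha\in A}\rho_\alpha\frac{J_\alpha(\bu)}{\alpha!}\,\mathbb H_\alpha(z)
\]
has continuous paths.
\end{corollary}

\begin{proof}
By \eqref{eq:R},
\[
\mathbb B_n(z,\bu)=\sum_{\alpha\in A}\frac{J_\alpha(\bu)}{\alpha!}\,\frac1{q_n}\sum_{t=1}^{\nz}H_\alpha(\eta_t)+\frac{R_{\nz}(\bu)}{q_n}.
\]
The $J_\alpha$ are continuous by \eqref{eq:cont}, so the first term converges weakly to $\mathbb B$ by Proposition~\ref{p:nclt}. By Proposition~\ref{p:red} and \eqref{eq:qn}, the expected supremum norm of the second term is at most $n^{(\kappa-\beta)/2+o(1)}$, which tends to $0$.
\end{proof}

\subsection{The process with estimated margins}

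We now impose the smoothness condition of \citet{Se12}.

\begin{condition}\label{c:smooth}
For each $j$, the partial derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{\bu\in[0,1]^p:0<u_j<1\}$.
\end{condition}

By monotonicity and \eqref{eq:cont}, $0\le\dot C_j\le1$. Where $u_j\in\{0,1\}$, give $\dot C_j$ any values in $[0,1]$; the choice does not affect the limit. For a bounded function $b$ on $[0,1]^{p+1}$ with margins $b_j$, put
\[
(\Lambda b)(z,\bu)=b(z,\bu)-\sum_{j=1}^p\dot C_j(\bu)\,b_j(z,u_j).
\]
The next lemma is deterministic. Inequality \eqref{eq:quant} in its proof is the classical argument of \citet{Ve72}; see also \citet[Section~2.3]{BV13}.

\begin{lemma}\label{l:det}
Assume Condition~\ref{c:smooth} and $q_n/n\to0$. For each $n$ in an infinite subset of $\mathbb N$, let $b_n$ and $c_n$ be the functions \eqref{eq:B} and \eqref{eq:C} formed from an arbitrary list of $n$ points of $(0,1)^p$. If $b_n\to b$ uniformly and $b$ is continuous, then $c_n\to\Lambda b$ uniformly.
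\end{lemma}

\begin{proof}
The limit inherits from $b_n$ the identities $b(0,\cdot)=0$ and $b_j(z,0)=b_j(z,1)=0$. The latter, with Condition~\ref{c:smooth} and the boundedness of $\dot C_j$, show that $\Lambda b$ is continuous. By compactness, it is then enough to prove that $c_n(z_n,\bu_n)\to(\Lambda b)(z,\bu)$ whenever $(z_n,\bu_n)\to(z,\bu)$ along a subsequence.

Put $k=\lfloor nz_n\rfloor$, $s_n=k/q_n$ and $\bv_n=D_k^{-1}(\bu_n)$, with $\bv_n=\bu_n$ if $k=0$. Then
\begin{equation}\label{eq:split}
c_n(z_n,\bu_n)=b_n(z_n,\bv_n)+s_n\{C(\bv_n)-C(\bu_n)\}.
\end{equation}
If $k\geq1$ and $u_{n,j}>0$, then $D_{k,j}(v_{n,j}-)\le u_{n,j}\le D_{k,j}(v_{n,j})$. So $s_n(u_{n,j}-v_{n,j})$ lies between the left limit and the value of $b_{n,j}(z_n,\cdot)$ at $v_{n,j}$. In the remaining cases it equals that value, both being $0$. Since $b$ is continuous, it follows that
\begin{equation}\label{eq:quant}
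\big|s_n(v_{n,j}-u_{n,j})+b_j(z_n,v_{n,j})\big|\le\|b_n-b\|_\infty\to0 .
\end{equation}

Suppose that $z=0$. Then $b(z_n,\cdot)\to0$ uniformly. By \eqref{eq:cont} and \eqref{eq:quant}, both terms on the right of \eqref{eq:split} tend to $0=(\Lambda b)(0,\bu)$.

Suppose that $z>0$. Then $s_n\to\infty$, so \eqref{eq:quant} gives first $\bv_n\to\bu$ and then $s_n(v_{n,j}-u_{n,j})\to-b_j(z,u_j)$. In particular, the first term on the right of \eqref{eq:split} tends to $b(z,\bu)$. Moving from $\bu_n$ to $\bv_n$ one coordinate at a time, we write the second term as
\[
\sum_{j=1}^p\tau_{n,j}\,s_n(v_{n,j}-u_{n,j}),\qquad 0\le\tau_{n,j}\le1 .
\]
If $0<u_j<1$, the mean value theorem lets us take for $\tau_{n,j}$, when $n$ is large, a value of $\dot C_j$ at a point tending to $\bu$. Hence $\tau_{n,j}\to\dot C_j(\bu)$. If $u_j\in\{0,1\}$, then $b_j(z,u_j)=0$ and the $j$th summand tends to $0$. In both cases its limit is $-\dot C_j(\bu)b_j(z,u_j)$.
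\end{proof}

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c:model}, \ref{c:norm} and~\ref{c:smooth}, the process $\mathbb C_n$ converges weakly in $\ell^\infty([0,1]^{p+1})$ to
\begin{equation}\label{eq:limit}
(\Lambda\mathbb B)(z,\bu)=\sum_{\alpha\in A}\frac{\rho_\alpha}{\alpha!}\Big\{J_\alpha(\bu)-\sum_{j=1}^p\dot C_j(\bu)\,J_{\alpha,j}(u_j)\Big\}\mathbb H_\alpha(z),
\end{equation}
where $J_{\alpha,j}(u_j)=\E[\I\{U_{0,j}\le u_j\}H_\alpha(\eta_0)]$.
\end{theorem}

\begin{proof}
We use the extended continuous mapping theorem \citep[Theorem~18.11]{vdV98}. It states that $Y_n\rightsquigarrow Y$ implies $\Psi_n(Y_n)\rightsquigarrow\Psi(Y)$, provided that $\Psi(Y)$ is Borel measurable and that $\Psi_n(y_n)\to\Psi(y)$ whenever possible values $y_n$ of $Y_n$ converge along a subsequence to a possible value $y$ of $Y$.

The function $\mathbb B_n$ determines $D_1,\dots,D_n$, so $\mathbb C_n=\Psi_n(\mathbb B_n)$ for a deterministic map $\Psi_n$. By Corollary~\ref{cor:B}, $\mathbb B_n\rightsquigarrow\mathbb B$ and $\mathbb B$ is continuous. The map $\Psi=\Lambda$ is bounded and linear. Since $q_n/n\to0$ by \eqref{eq:qn}, Lemma~\ref{l:det} supplies the remaining hypothesis.
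\end{proof}

\begin{remark}
Theorem~4.5 of \citet{Si18} is the case $d_1=\dots=d_p=d$ and $r(1-2d)<1$, with $G$ of conditional quantile form. There $q_n$ is the asymptotic standard deviation of a leading Hermite sum, and the regularity assumption on these normalizations implies Condition~\ref{c:norm}. The sum in \eqref{eq:limit} then runs over $|\alpha|=r$, and \eqref{eq:limit} is formula (4.7) of that paper, with its processes $\mathbb H$ and $\mathbb Z$ read as the limits $\rho_\alpha\mathbb H_\alpha$ of the Hermite sums divided by $q_n$.

One point in that formula needs correcting. Its $j$th marginal term is written at the Hermite rank $m_j\ge r$ of the $j$th margin. If $m_j=r$, it agrees with ours. If $m_j>r$, then $J_{\alpha,j}\equiv0$ for $|\alpha|=r$, and Theorem~\ref{thm:main} shows that the term must be omitted. The discrepancy comes from equation (4.10) there, where $q_n$ is replaced by the marginal normalization, which in this case is of smaller order.
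\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also contains the extension to unequal $d_j$ stated without proof in \citet[Remark~4.6]{Si18}. Moreover, it drops the assumptions made there on the derivatives of the $J_\alpha$, which are restrictive. In the conditional quantile construction $U_{t,1}=\Phi(\eta_{t,1})$, with $\Phi$ the standard normal distribution function. For the first unit vector $\be_1$ we then have $J_{\be_1,1}(u)=-\Phi'(\Phi^{-1}(u))$, whose derivative $\Phi^{-1}(u)$ is unbounded.
\end{remark}

\section{Conclusion}

Beyond the non-central limit theorem, the weak convergence of $\mathbb C_n$ rests on three elementary facts: the covariance bound of Lemma~\ref{l:cov}, the Fourier identity \eqref{eq:key} and the quantile inequality \eqref{eq:quant}. No chaining, higher moments or laws of the iterated logarithm are needed, and the reduction principle comes with an explicit rate in expected supremum norm.

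The method needs a gain of a power of $n$ to absorb the logarithms, so it does not cover the case $\kappa\ge1$. It would be interesting to know whether it also shortens the theory for long-memory linear processes, where a substitute for Lemma~\ref{l:cov} would be required.

\appendix
\section{Proof of the non-central limit theorem}

We prove Proposition~\ref{p:nclt} by the standard device of regularizing Wick powers with local averages. For a centred Gaussian vector $Y$ with independent coordinates of variances $\sigma_j^2$, put $\wick{Y^\alpha}=\prod_j\sigma_j^{\alpha_j}H_{\alpha_j}(Y_j/\sigma_j)$. This is a polynomial in the $Y_j$ and $\sigma_j^2$. For large $n$, define
\[
\xi^0_{n,j}(x)=\frac{\eta_{\lceil nx\rceil,j}}{\sqrt{\gamma_j(n)}},\qquad
\xi_n^\delta(x)=\frac1\delta\int_x^{x+\delta}\xi^0_n(y)\,\dd y\quad(0<\delta\le1),
\]
and, for $0\le\delta\le1$,
\[
Z^\delta_{n,\alpha}(z)=\int_0^z\wick{\xi_n^\delta(x)^\alpha}\,\dd x .
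\]
The normalized sum in the proposition equals $Z^0_{n,\alpha}(\nz/n)$. It therefore suffices to show that $Z^0_{n,\alpha}\rightsquigarrow\mathbb H_\alpha$ jointly in the space of continuous functions. With $V^{\delta,\varepsilon}_{n,j}(x,y)=\E[\xi^\delta_{n,j}(x)\xi^\varepsilon_{n,j}(y)]$, the covariance formula for Hermite polynomials gives
\begin{equation}\label{eq:ZZ}
\E[Z^\delta_{n,\alpha}(z)Z^\varepsilon_{n,\alpha}(z')]=\alpha!\int_0^z\!\!\int_0^{z'}\prod_jV^{\delta,\varepsilon}_{n,j}(x,y)^{\alpha_j}\,\dd y\,\dd x .
\end{equation}

\emph{Tightness.} Choose $\theta_j'\in(\theta_j,1)$ such that $\theta'(\alpha):=\sum_j\alpha_j\theta_j'<1$ for all the $\alpha$ considered. Potter's bound for regularly varying functions \citep[Theorem~1.5.6]{BGT87}, together with $|\gamma_j|\le1$ for bounded lags, gives $|\gamma_j(k)|/\gamma_j(n)\le K((k+1)/n)^{-\theta_j'}$ for $0\le k\le2n$. So for $x\ne y$ in $[0,2]$,
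\begin{equation}\label{eq:V}
|V^{0,0}_{n,j}(x,y)|\le K|x-y|^{-\theta_j'},\qquad V^{0,0}_{n,j}(x,y)\to|x-y|^{-\theta_j},
\end{equation}
where the limit follows from regular variation. By \eqref{eq:ZZ},
\[
\E|Z^0_{n,\alpha}(z)-Z^0_{n,\alpha}(z')|^2\le K|z-z'|^{2-\theta'(\alpha)}.
\]
The exponent exceeds $1$, so Kolmogorov's criterion \citep[Theorem~12.3]{Bi68} gives tightness on $[0,2]$.

\emph{Averaging changes little.} For $0<a<1$ and $x\ne0$ we have $\delta^{-1}\int_0^\delta|x+s|^{-a}\dd s\le K|x|^{-a}$. Indeed, if $|x|\ge2\delta$ then $|x+s|\ge|x|/2$, and otherwise the average is at most $K\delta^{-a}$. Hence the bound in \eqref{eq:V} holds on $[0,1]^2$ for $V^{\delta,\varepsilon}_{n,j}$, uniformly in $\delta$ and $\varepsilon$. Let first $n\to\infty$ and then $\delta\to0$. Each of $V^{0,0}_{n,j}$, $V^{\delta,0}_{n,j}$ and $V^{\delta,\delta}_{n,j}$ tends to $|x-y|^{-\theta_j}$ off the diagonal. By dominated convergence, the three corresponding integrals \eqref{eq:ZZ} have the same iterated limit. Expanding the square, we get
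\begin{equation}\label{eq:approx}
\lim_{\delta\to0}\lim_{n\to\infty}\E|Z^\delta_{n,\alpha}(z)-Z^0_{n,\alpha}(z)|^2=0,\qquad z\in[0,1].
\end{equation}

\emph{The averaged processes converge.} For the unit vectors $\be_j$, the processes $Z^0_{n,\be_j}$ are independent, Gaussian and tight. Their covariances tend to $\int_0^z\int_0^{z'}|x-y|^{-\theta_j}\dd y\,\dd x$, which is the covariance of the fractional Brownian motion $\mathbb H_{\be_j}$. So they converge jointly to the $\mathbb H_{\be_j}$ on $[0,2]$. For fixed $\delta>0$ it follows that $\xi_n^\delta\rightsquigarrow\xi^\delta$ on $[0,1]$, where
\[
\xi^\delta_j(x)=\frac{\mathbb H_{\be_j}(x+\delta)-\mathbb H_{\be_j}(x)}\delta=\int_\R e^{ix\lambda}\psi(\delta\lambda)\,W_j(\dd\lambda),\qquad\psi(\lambda)=\int_0^1e^{is\lambda}\dd s .
\]
The variances also converge, uniformly in $x$, because \eqref{eq:V} gives convergence of $V^{0,0}_{n,j}$ in $L^1([0,2]^2)$. By the continuous mapping theorem, jointly in $\alpha$,
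\[
Z^\delta_{n,\alpha}(z)\rightsquigarrow Z^\delta_\alpha(z):=\int_0^z\wick{\xi^\delta(x)^\alpha}\,\dd x .
\]

It\^o's formula \citep[Chapter~4]{Ma14} states that the $m$th Wick power of $\int f\,\dd W_j$ is the $m$-fold Wiener--It\^o integral of $f^{\otimes m}$. Applying it to each coordinate and integrating over $x$, we see that $Z^\delta_\alpha(z)$ is the integral \eqref{eq:H} with its kernel multiplied by $\prod_l\psi(\delta\lambda_l)$. This factor is bounded by $1$ and tends to $1$ as $\delta\to0$. The kernel of \eqref{eq:H} is square integrable, since the convolution of the $m$ control densities is a multiple of $|\lambda|^{\theta(\alpha)-1}$. Hence $Z^\delta_\alpha(z)\to\mathbb H_\alpha(z)$ in mean square.

Together with \eqref{eq:approx}, this shows that the joint finite-dimensional distributions of the $Z^0_{n,\alpha}$ converge to those of the $\mathbb H_\alpha$ \citep[Theorem~4.2]{Bi68}. Tightness completes the proof. \qed

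\end{document}
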